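# Sufficient Partitions of Bounded Size for Two-stage Stochastic Programs with Integer First Stage and Fixed Mixed-integer Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partition-based methods replace clusters of scenarios by their averages. They rest on Jensen's inequality, which fails under integer recourse. We show that exact aggregation is nevertheless possible for programs with integer first-stage variables, integer constraint matrices, and fixed, complete, mixed-integer recourse. If a bounded number of scenarios may be split between clusters, then some partition yields a relaxation with the original optimal value. Its size is bounded in terms of the recourse matrix and the number of first-stage variables alone. For recourse matrices with entries of absolute value at most two, we prove upper and lower bounds on the worst-case size that are both doubly exponential in the second-stage dimension. The main tool is an explicit representation of the mixed-integer value function as a maximum of finitely many linear-plus-periodic functions. It also leads to an exact level method whose iteration bound does not depend on the number of scenarios.

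**Keywords:** Stochastic integer programming; scenario aggregation; value functions; level decomposition

## 1 Introduction

We study two-stage stochastic programs in which both stages contain integer variables. For a finite set $N$ of scenarios $\xi_i=(h_i,T_i)$ with probabilities $p_i>0$, the problem is

$$f^*:=\min_{x\in X\cap\mathbb Z^{n_1}} f(x),\qquad f(x):=c^{\mathsf T}x+\sum_{i\in N}p_iQ(x;\xi_i), \tag{1}$$

where $Q(x;\xi):=\varphi(h-Tx)$ and

$$\varphi(b):=\min\{q^{\mathsf T}y \mid Wy\ge b,\ y\in\mathbb R^{n_2}_+,\ y_j\in\mathbb Z \text{ for } j\in\mathcal I\}. \tag{2}$$

The index set $\mathcal I$ is arbitrary, and $c$, $q$ and $h_i\in\mathbb R^m$ are real vectors. Except in Section 4.2, we make two assumptions.

- **(A1)** The matrices $W$ and $T_i$ are integer, and $X$ is a polytope containing an integer point.
- **(A2)** The dual set $D:=\{\lambda\in\mathbb R^m_+\mid W^{\mathsf T}\lambda\le q\}$ is nonempty and bounded.

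Assumption (A2) is the usual condition of complete and sufficiently expensive recourse.

A *partition* of size $L$ is given by numbers $p_{ij}\ge0$, for $i\in N$ and $j=1,\dots,L$, such that $\sum_jp_{ij}=p_i$ and $\pi_j:=\sum_ip_{ij}>0$. Scenario $i$ is *split* if $p_{ij}>0$ for more than one cluster $j$. The *partition-based master problem* minimizes

$$f^{\mathtt{av}}(x):=c^{\mathsf T}x+\sum_{j=1}^L\pi_jQ(x;\xi_j^{\mathtt{av}}),\qquad \xi_j^{\mathtt{av}}:=\sum_{i\in N}\frac{p_{ij}}{\pi_j}\,\xi_i, \tag{3}$$

over the feasible set of (1). It keeps every integrality constraint of the second stage. We call the partition *sufficient* if $f^{\mathtt{av}}\le f$ on the feasible set and the master problem has optimal value $f^*$.

For continuous recourse, $f^{\mathtt{av}}\le f$ holds for every partition. Song and Luedtke [20] use this fact to build an exact method that refines partitions adaptively. Van Ackooij, de Oliveira and Song [21] combine that method with level decomposition. They also bound the size of a sufficient partition in terms of $n_1$ and the number of vertices of $D$. Extensions cover general distributions [10, 18] and integer first-stage variables [17]. For mixed-integer recourse, [14] aggregates nonanticipativity constraints within column generation.

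Averaging the scenarios themselves meets two obstacles when $\mathcal I\neq\emptyset$. The master problem need not be a relaxation. Moreover, $f$ is not convex, so agreement between $f$ and $f^{\mathtt{av}}$ near an optimal point certifies nothing. The question is whether small sufficient partitions exist in spite of this.

Our answer draws on the theory of value functions. The function $\varphi$ is linear plus periodic deep inside each optimal basis cone; see [11], and [19] for the mixed-integer case. For pure integer programs, $\varphi$ is a maximum of finitely many Chvátal functions [5, 22], each of which is linear plus periodic. A different closed form for mixed-integer programs appears in [4]. Hemmecke and Schultz [12] show that test sets of pure integer two-stage programs have finitely many building blocks, however many scenarios there are.

The closest works are [7, 9, 16]. They obtain parameterized algorithms for pure integer two-stage programs by fixing $x$ modulo a large integer, which makes the remaining problem convex. We borrow this idea. The combination of group relaxations with dual multipliers goes back to [3].

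We make the following contributions.

- First, we write $\varphi$ on all of $\mathbb R^m$ as a maximum of linear-plus-periodic functions (Theorem 2.1). The formula allows continuous recourse variables and real right-hand sides. Its slopes are explicit points of $D$, and a maximizing term can be read off the linear relaxation. The period is independent of $q$, and in fixed dimension it is polynomial in the entries of $W$.
- Second, we prove that (1) has a sufficient partition whose size is bounded in terms of $W$ and $n_1$ only (Theorem 2.2). The bound does not involve $|N|$, $X$, the costs, or the scenario data. A level method with adaptive partitions solves (1) exactly, with an iteration bound independent of $|N|$ (Proposition 3.1).
- Third, we show that the doubly exponential growth of the size bound cannot be avoided (Theorem 4.1). We also show that no bound independent of $|N|$ exists if splitting is forbidden, or if the integrality of $x$ or of the $T_i$ is dropped (Proposition 4.1).

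Section 2 develops the representation and constructs sufficient partitions. Section 3 presents the algorithm, and Section 4 contains the lower bounds.

## 2 Periodicity, partitions and approximations of the recourse function

We append continuous surplus variables of zero cost to (2). Let $n:=n_2+m$ and $A:=[W,\,-\mathrm{Id}]$, and let $Y:=\{y\in\mathbb R^n_+\mid y_j\in\mathbb Z,\ j\in\mathcal I\}$. Then

$$\varphi(b)=\min\{q^{\mathsf T}y\mid Ay=b,\ y\in Y\},\qquad D=\{\lambda\mid s(\lambda)\ge0\},\qquad s(\lambda):=q-A^{\mathsf T}\lambda .$$

By (A2), the linear relaxation has an optimal solution for every $b$. In particular, $Wy>0$ for some integer $y\ge0$, so (2) is always feasible.

A *basis* is a nonsingular $m\times m$ submatrix $B$ of $A$. Where convenient, we pad $B^{-1}b$ with zeros to obtain a vector of $\mathbb R^n$. Let $\Delta$ be the maximum and $\delta$ the least common multiple of the numbers $|\det B|$. Define

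$$\kappa:=(2n\Delta)^2,\qquad M:=\delta\,\kappa^{(m+1)(n+2)}. \tag{4}$$

The number $M$ depends only on $W$. All constants hidden in $O(\cdot)$ are absolute. We use three standard facts.

- **(F1)** The entries of $A$ and of $B^{-1}A$ are at most $\Delta$ in absolute value, and $\delta B^{-1}$ is an integer matrix.
- **(F2)** Every $g\in\ker A$ is a positive combination of at most $n$ integer vectors $g^k\in\ker A$ with $\|g^k\|_\infty\le\Delta$, such that $g^k_j\ne0$ implies $g^k_jg_j>0$. This is the conformal decomposition into circuits.
- **(F3)** A family of $K$ affine functions on $\mathbb R^k$ realizes at most $(2K+1)^k$ sign patterns in $\{-,0,+\}^K$.

### 2.1 Kernel vectors and central dual solutions

The first lemma is the proximity argument of [6].

**Lemma 2.1** *If $\bar y$ solves the linear relaxation at $b$, then (2) has an optimal solution $y^0$ with $\|y^0-\bar y\|_\infty\le n\Delta$.*

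*Proof.* Let $y$ be feasible. Write $y-\bar y=\sum_k\alpha_kg^k$ as in (F2), and put $g:=\sum_k\lfloor\alpha_k\rfloor g^k$. Both $\bar y+g$ and $y-g$ lie coordinatewise between $\bar y$ and $y$. Optimality of $\bar y$ gives $q^{\mathsf T}g\ge0$. Hence $y-g$ is feasible, costs no more than $y$, and is within $n\Delta$ of $\bar y$. The claim follows by compactness. □

The next lemma turns a solution of a congruence into a short kernel vector, leaving its small coordinates unchanged.

**Lemma 2.2** *Let $d\in\mathbb R^n$ satisfy $Ad\in M\mathbb Z^m$. Let $J\subseteq\{1,\dots,n\}$ and $t\ge1$ be such that $|d_j|\le t$ for $j\notin J$ and $n\Delta t<M/\delta$. Then there is $g\in\ker A$ with*

$$g-d\in\mathbb Z^n,\qquad g_j=d_j\ \ (j\notin J),\qquad \|g\|_\infty\le2n\Delta t .$$

*Proof.* Extend a maximal linearly independent set of columns indexed by $J$ to a basis $B$. Let $d'$ equal $d$ outside $J$ and zero on $J$. Put $u:=B^{-1}Ad$ and $u':=B^{-1}Ad'$. By (F1), the coordinates of $u$ are multiples of $M/\delta$, and $\|u'\|_\infty\le n\Delta t<M/\delta$.

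The vector $A(d-d')$ is spanned by the basic columns in $J$, so $u$ and $u'$ agree outside $J$. Both therefore vanish outside $J$.

It follows that $d-u$ and $d'-u'$ belong to $\ker A$ and agree with $d$ outside $J$. Decompose their difference as $\sum_k\alpha_kg^k$ by (F2). Every $g^k$ is supported on $J$. The vector

$$g:=d-u-\sum_k\lfloor\alpha_k\rfloor g^k=d'-u'+\sum_k(\alpha_k-\lfloor\alpha_k\rfloor)g^k$$

has the first two required properties, and $\|g\|_\infty\le n\Delta t+n\Delta$. □

Let $U\subseteq\{1,\dots,n\}$ be such that the face $D_U:=\{\lambda\in D\mid s_j(\lambda)=0,\ j\in U\}$ is nonempty. For each $j=1,\dots,n$, choose a maximizer of $s_j$ over $D_U$. Let $\lambda_U\in D_U$ be the average of these $n$ points. Then

$$n\,s_j(\lambda_U)\ \ge\ \sigma_j:=\max_{\lambda\in D_U}s_j(\lambda),\qquad j=1,\dots,n. \tag{5}$$

Let $\Lambda$ be the set of all these *central dual solutions* $\lambda_U$. It has at most $2^n$ elements. At a central solution, each reduced cost bounds the price of raising the corresponding variable.

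**Lemma 2.3** *For each $j\notin U$ there is an integer vector $r^j\in\ker A$ such that*

$$r^j_j\ge1,\qquad r^j_l\ge0\ \ (l\notin U),\qquad \|r^j\|_\infty\le\Delta,\qquad q^{\mathsf T}r^j\le n\Delta\,s_j(\lambda_U).$$

*Proof.* Let $A_j$ denote the $j$th column of $A$. Linear programming duality gives

$$\sigma_j=q_j+\min\{q^{\mathsf T}w\mid Aw=-A_j,\ w_l\ge0\ (l\notin U)\}.$$

Add the $j$th unit vector to a minimizer. The result is a vector $g\in\ker A$, nonnegative outside $U$, with $g_j\ge1$ and $q^{\mathsf T}g=\sigma_j$.

Write $g=\sum_k\alpha_kg^k$ as in (F2). Each $g^k$ is nonnegative outside $U$, so $q^{\mathsf T}g^k=s(\lambda_U)^{\mathsf T}g^k\ge0$. Consequently,

$$\sum_{k:\,g^k_j\ge1}\alpha_k\,q^{\mathsf T}g^k\le\sigma_j\le\sigma_jg_j=\sum_{k:\,g^k_j\ge1}\alpha_k\,\sigma_jg^k_j .$$

Some $g^k$ with $g^k_j\ge1$ thus satisfies $q^{\mathsf T}g^k\le\sigma_jg_j^k\le\sigma_j\Delta$. Take $r^j:=g^k$ and apply (5). □

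### 2.2 A dual representation of the second-stage value

For $\lambda\in D$, define

$$\psi_\lambda(b):=\min\{s(\lambda)^{\mathsf T}y\mid y\in Y,\ Ay-b\in M\mathbb Z^m\}. \tag{6}$$

Reducing the coordinates of $y$ modulo $M$ preserves feasibility and does not increase the cost. The minimum is therefore attained in $[0,M)^n$. By construction, $\psi_\lambda$ is invariant under translations by $M\mathbb Z^m$.

We attach a *label* $\lambda(b)\in\Lambda$ to every $b\in\mathbb R^m$. Fix an order of the bases, and let $\bar y:=B^{-1}b$ for the first basis that is both primal and dual feasible. Put

$$\tau_k:=\kappa^{1+k(n+2)},\qquad k=0,\dots,m+1 .$$

Since $\bar y$ has at most $m$ nonzero coordinates, one of the $m+1$ intervals $(\tau_k,\tau_{k+1}]$ contains no coordinate of $\bar y$. Let $\tau$ be the left endpoint of the first such interval. Set

$$U:=\{j\mid\bar y_j>\tau\},\qquad \lambda(b):=\lambda_U .$$

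The face $D_U$ is nonempty by complementary slackness.

The label is determined by comparing the coordinates of $B^{-1}b$, for all bases $B$, with $0,\tau_0,\dots,\tau_{m+1}$. It therefore depends only on the signs of at most $2^nm(m+3)\le M$ fixed affine functions of $b$.

**Theorem 2.1** *Let $W$ be integer and let (A2) hold. For every $b\in\mathbb R^m$,*

$$\varphi(b)=\max_{\lambda\in\Lambda}\ \{\lambda^{\mathsf T}b+\psi_\lambda(b)\}, \tag{7}$$

*and the maximum is attained at $\lambda(b)$. In particular, $\varphi(b+Mv)\ge\varphi(b)+M\lambda(b)^{\mathsf T}v$ for all $v\in\mathbb Z^m$.*

*Proof.* Take $\bar y$, $\tau$ and $U$ as above, and $y^0$ as in Lemma 2.1. For every $\lambda\in D$,

$$\psi_\lambda(b)\le s(\lambda)^{\mathsf T}y^0=\varphi(b)-\lambda^{\mathsf T}b .$$

It remains to prove equality for $\lambda_U$. Put $s:=s(\lambda_U)$, let $y$ be feasible in (6), and let $d:=y-y^0$. We must show that $s^{\mathsf T}d\ge0$. To this end we convert $y$ into a feasible solution of (2) and compare it with $y^0$.

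Since $n\Delta\le\tau$, the choice of $\tau$ gives

$$y^0_j\le2\tau\quad(j\notin U),\qquad y^0_j\ge\tau\kappa^{n+2}-\tau\ge2\tau\kappa^{n+1}\quad(j\in U). \tag{8}$$

One of the $n+1$ intervals $(2\tau\kappa^l,2\tau\kappa^{l+1}]$, $l=0,\dots,n$, contains no coordinate of $d$. Call it $(t,\kappa t]$, and define

$$H:=\{j\notin U\mid d_j>\kappa t\},\qquad J:=U\cup H .$$

For $j\notin J$ we have $-t\le-2\tau\le d_j\le t$. Moreover, $n\Delta t\le2n\Delta\,\tau_m\kappa^n<M/\delta$. Lemma 2.2 thus supplies a vector $g$ with $\|g\|_\infty\le K:=2n\Delta t$. The number $K$ is an integer, and $K+n\Delta K\le\kappa t$. With $r^j$ from Lemma 2.3, put

$$y':=y^0+g+K\sum_{j\in H}r^j .$$

Then $Ay'=b$ and $y'-y\in\mathbb Z^n$. We check that $y'\ge0$.

- For $j\notin J$, we have $y'_j\ge y^0_j+d_j=y_j\ge0$.
- For $j\in H$, we have $y'_j\ge y_j^0-K+K\ge0$.
- For $j\in U$, we have $y'_j\ge y^0_j-K-n\Delta K\ge y^0_j-\kappa t\ge0$ by (8).

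Hence $y'$ is feasible for (2). Using the optimality of $y^0$, the identity $q^{\mathsf T}g=s^{\mathsf T}g$, and $s_j=0$ on $U$, we obtain

$$
\begin{aligned}
0\le q^{\mathsf T}(y'-y^0)&=s^{\mathsf T}g+K\sum_{j\in H}q^{\mathsf T}r^j\\
&\le\sum_{j\notin J}s_jd_j+(K+n\Delta K)\sum_{j\in H}s_j\ \le\ s^{\mathsf T}d .
\end{aligned}
$$

The last inequality holds because $d_j>\kappa t$ on $H$. This proves (7). The final assertion follows from the periodicity of $\psi_{\lambda(b)}$. □

### 2.3 Clusters that give lower approximations

The linear terms in (7) commute with averaging. We now find clusters for which the periodic terms do so as well.

**Lemma 2.4** *The cube $[0,1)^m$ can be divided into $M^{O(mn)}$ convex cells such that, on each cell, $\theta\mapsto\psi_\lambda(a+\theta)$ is affine for all $\lambda\in\Lambda$ and all $a\in\mathbb Z^m$.*

*Proof.* By periodicity, we may assume $a\in\{0,\dots,M-1\}^m$. Take a minimizer $y\in[0,M)^n$ of (6) at $b=a+\theta$, and write $Ay=b+Mv$. Then $\|v\|_\infty\le n\Delta+1$. Keep $v$ and the integer variables fixed, and replace the continuous variables by an optimal vertex of the remaining linear program. This gives a minimizer of the form

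$$u+w(\theta),\qquad w(\theta):=B^{-1}(a+\theta+Mv-Au),$$

where $u\in\{0,\dots,M-1\}^n$, $B$ is a basis, and $w(\theta)$ is nonnegative and vanishes on $\mathcal I$.

There are at most $M^{3n}$ triples $(u,v,B)$. Whenever a triple satisfies these sign conditions on $w(\theta)$, it gives a feasible point of (6). So $\psi_\lambda(a+\theta)$ is the least cost among such triples.

For all $a$ and $\lambda$, collect the coordinates of the maps $w(\theta)$ and the pairwise differences of the costs $s(\lambda)^{\mathsf T}(u+w(\theta))$. These are $M^{O(n)}$ affine functions of $\theta$. Let the cells be their sign classes in the cube. A single triple is optimal throughout each cell, for given $a$ and $\lambda$. The number of cells is bounded by (F3). □

Let $\nu:=m(n_1+1)$. A scenario $\xi=(h,T)\in\mathbb R^\nu$ with integer $T$ has a unique expansion

$$\xi=\rho+Mz+(\theta,0),\qquad \rho\in\{0,\dots,M-1\}^\nu,\quad z\in\mathbb Z^\nu,\quad\theta\in[0,1)^m .$$

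Its *type* consists of $\rho$ and the cell containing $\theta$. We write

$$\ell_\lambda(x;\xi):=\lambda^{\mathsf T}(h-Tx)+\psi_\lambda(h-Tx),$$

so that $Q=\max_{\lambda\in\Lambda}\ell_\lambda$. The following lemma is a Jensen inequality for mixed-integer recourse.

**Lemma 2.5** *Let $\xi^{\mathtt{av}}=\sum_iw_i\xi_i$ be a convex combination of scenarios of one type, and suppose that $\sum_iw_iz_i\in\mathbb Z^\nu$. Then $T^{\mathtt{av}}$ is integer, and for all $x\in\mathbb Z^{n_1}$ and $\lambda\in\Lambda$,*

$$\sum_iw_i\,\ell_\lambda(x;\xi_i)\ \le\ Q(x;\xi^{\mathtt{av}})\ \le\ \sum_iw_i\,Q(x;\xi_i). \tag{9}$$

*Proof.* The expansion of $\xi^{\mathtt{av}}$ has components $\rho$, $\sum_iw_iz_i$ and $\theta^{\mathtt{av}}:=\sum_iw_i\theta_i$. The last of these lies in the common cell. Write $\rho=(\rho_h,\rho_T)$ and $a:=\rho_h-\rho_Tx$. Modulo $M\mathbb Z^m$,

$$h_i-T_ix\equiv a+\theta_i,\qquad h^{\mathtt{av}}-T^{\mathtt{av}}x\equiv a+\theta^{\mathtt{av}} .$$

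Lemma 2.4 now gives $\ell_\lambda(x;\xi^{\mathtt{av}})=\sum_iw_i\ell_\lambda(x;\xi_i)$ for every $\lambda\in\Lambda$. Both inequalities follow from (7). □

The integrality condition in Lemma 2.5 can always be met by splitting a few scenarios.

**Lemma 2.6** *Any finite family of points $z_i\in\mathbb Z^\nu$ with masses $p_i>0$ can be divided into at most $2^\nu$ clusters with integer averages, splitting at most $\nu2^\nu$ members.*

*Proof.* Let $u$ range over the integer points in the convex hull of the $z_i$. Minimize $\sum_{i,u}p_{iu}\|u\|_2^2$ subject to

$$p_{iu}\ge0,\qquad\sum_up_{iu}=p_i\ \ \forall i,\qquad\sum_ip_{iu}(z_i-u)=0\ \ \forall u. \tag{10}$$

The feasible set is compact. It is nonempty because the mass $p_i$ can be assigned to $u=z_i$.

Suppose that an optimal solution gives positive mass to two points $u\ne u'$ that are congruent modulo $2$. Remove the same small mass from both clusters, proportionally over their members, and assign it to $(u+u')/2$. This preserves (10) and strictly decreases the objective, a contradiction. So at most $2^\nu$ points $u$ are used.

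Now restrict (10) to these points and choose a vertex of the resulting polytope. Its number of positive entries is at most the number of equations, which exceeds the number of members by at most $\nu2^\nu$. Every member has a positive entry, so at most $\nu2^\nu$ members are split. Empty clusters are discarded. □

### 2.4 Existence of a sufficient partition of bounded size

Given a finite nonempty set $S\subset\mathbb Z^{n_1}$, we build a partition $\mathcal P(S)$ in two steps. First, we group together the scenarios that have the same type and the same label $\lambda(h_i-T_i\hat x)$ at every $\hat x\in S$. Then we apply Lemma 2.6 to each group. Define

$$\alpha(\hat x):=c-\sum_{i\in N}p_i\,T_i^{\mathsf T}\lambda(h_i-T_i\hat x).$$

A *class* is a coset of $M\mathbb Z^{n_1}$ in $\mathbb Z^{n_1}$.

**Lemma 2.7** *The size of $\mathcal P(S)$ and its number of split scenarios are at most $M^{O(m(n+n_1))}|S|^\nu$. Its master objective satisfies $f^{\mathtt{av}}\le f$ on $\mathbb Z^{n_1}$. Moreover, for every $\hat x\in S$ and every $x$ in the class of $\hat x$,*

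$$f^{\mathtt{av}}(x)\ \ge\ \gamma_{\hat x}(x):=f(\hat x)+\alpha(\hat x)^{\mathsf T}(x-\hat x). \tag{11}$$

*In particular, $f^{\mathtt{av}}=f$ on $S$.*

*Proof.* There are at most $M^{\nu+O(mn)}$ types. The labels at the points of $S$ are determined by the signs of at most $M|S|$ affine functions of $\xi\in\mathbb R^\nu$. By (F3), they form at most $(3M|S|)^\nu$ patterns. Lemma 2.6 then gives both counts.

Lemma 2.5 applies to every cluster. Summing the right inequality of (9) over the clusters gives $f^{\mathtt{av}}\le f$.

Now let $\lambda_i:=\lambda(h_i-T_i\hat x)$. These labels are constant on each cluster, so the left inequality of (9) gives

$$f^{\mathtt{av}}(x)\ge c^{\mathsf T}x+\sum_{i\in N}p_i\,\ell_{\lambda_i}(x;\xi_i).$$

Since $T_i(x-\hat x)\in M\mathbb Z^m$, Theorem 2.1 yields $\ell_{\lambda_i}(x;\xi_i)=Q(\hat x;\xi_i)-\lambda_i^{\mathsf T}T_i(x-\hat x)$. This proves (11). □

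To choose $S$ we use Doignon's theorem [8]: *if finitely many convex sets in $\mathbb R^k$ have no common integer point, then some subfamily of at most $2^k$ sets has none.* After an affine change of variables, the same holds with a class in place of the integer lattice. The use of this theorem for optimality certificates follows [1].

**Theorem 2.2** *Under (A1) and (A2), problem (1) has a sufficient partition whose size and number of split scenarios are at most*

$$M^{O(m(n+n_1^2))},$$

*where $M$ is given by (4). The master problem and (1) have the same lexicographically smallest optimal solution.*

*Proof.* Let $x^*$ be the lexicographically smallest optimal solution of (1). Let $\prec$ denote the strict lexicographic order on $\mathbb R\times\mathbb R^{n_1}$. Fix a class $C$ that meets $X$. For $\hat x\in X\cap C$, the set

$$K_{\hat x}:=\{x\in X\mid(\gamma_{\hat x}(x),x)\prec(f^*,x^*)\}$$

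is convex. It does not contain $\hat x$, because $\gamma_{\hat x}(\hat x)=f(\hat x)$. These finitely many sets therefore have no common point in $C$. By Doignon's theorem, the same is true of at most $2^{n_1}$ of them.

Let $S$ collect the corresponding points $\hat x$ over all classes. Then $|S|\le(2M)^{n_1}$, and Lemma 2.7 gives the stated bounds for $\mathcal P(S)$, together with $f^{\mathtt{av}}\le f$.

Every $x\in X\cap\mathbb Z^{n_1}$ lies outside $K_{\hat x}$ for some $\hat x\in S$ in its own class. By (11), $(f^{\mathtt{av}}(x),x)\succeq(f^*,x^*)$. Since $f^{\mathtt{av}}(x^*)\le f^*$, the master problem has optimal value $f^*$, and $x^*$ is its lexicographically smallest solution. □

Note that $\delta\le\Delta^{2^n}$ and $\Delta\le m!\,\|W\|_{\max}^m$, where $\|W\|_{\max}$ is the largest absolute entry of $W$. In fixed dimensions, the bound of Theorem 2.2 is therefore polynomial in $\|W\|_{\max}$. For fixed $n_1$ and $\|W\|_{\max}\le2$, it is $2^{2^{O(n)}}$.

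## 3 A level method with adaptive partitions

The proof of Theorem 2.2 uses an optimal solution to choose $S$. In this section $S$ is built iteratively. As in [21], trial points are drawn from a level set of a lower model, and the partition is refined at each trial point. We stabilize the method with the discrete centerpoints of [2] in place of projections.

Let $V$ be a finite nonempty intersection of a class $C$ with a convex set. A *centerpoint* of $V$ is a point $\hat x\in V$ such that every closed halfspace containing $\hat x$ contains at least $2^{-n_1}|V|$ points of $V$.

Such a point exists. Any $2^{n_1}$ subsets of $V$, each with more than $(1-2^{-n_1})|V|$ elements, share a point. By Doignon's theorem, some $\hat x\in C$ lies in the convex hulls of all such subsets, and hence in $V$. If a closed halfspace containing $\hat x$ held too few points, its complement would contain one of these convex hulls, which is impossible.

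**Algorithm 1** LEVEL METHOD WITH ADAPTIVE PARTITIONS FOR MIXED-INTEGER RECOURSE

**Step 0 (initialization).** Determine the type of each scenario. Set $S=\emptyset$, $f_{\mathtt{up}}=\infty$ and $\mathbb L=X\cap\mathbb Z^{n_1}$.

**Step 1 (stopping test).** If $\mathbb L=\emptyset$, return $x_{\mathtt{best}}$.

**Step 2 (trial point).** Choose a class $C$ that meets $\mathbb L$, and a centerpoint $\hat x$ of $\mathbb L\cap C$.

**Step 3 (new partition).** Obtain the labels $\lambda(h_i-T_i\hat x)$ from the linear relaxations of the subproblems. Add $\hat x$ to $S$, and form $\mathcal P(S)$ and its master objective $f^{\mathtt{av}}$.

**Step 4 (upper bound).** If $f^{\mathtt{av}}(\hat x)<f_{\mathtt{up}}$, set $f_{\mathtt{up}}=f^{\mathtt{av}}(\hat x)$ and $x_{\mathtt{best}}=\hat x$.

**Step 5 (level set).** Replace $\mathbb L$ by $\{x\in\mathbb L\mid f^{\mathtt{av}}(x)<f_{\mathtt{up}}\}$ and go to Step 1.

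The algorithm solves mixed-integer recourse problems only for cluster averages. The next result counts iterations and clusters. It makes no claim about the cost of computing centerpoints or splittings.

**Proposition 3.1** *Under (A1) and (A2), Algorithm 1 returns an optimal solution of (1) after at most*

$$(2M)^{n_1}\bigl(1+\ln|X\cap\mathbb Z^{n_1}|\bigr)$$

*iterations. The partition at iteration $k$ has size at most $M^{O(m(n+n_1))}k^\nu$.*

*Proof.* Lemma 2.7 gives the size bound and shows that $f_{\mathtt{up}}=f(x_{\mathtt{best}})$. A point removed from $\mathbb L$ satisfies $f(x)\ge f^{\mathtt{av}}(x)\ge f_{\mathtt{up}}$. Hence the returned point is optimal.

The matrices $T_j^{\mathtt{av}}$ are integer. By (7), the restriction of $f^{\mathtt{av}}$ to any class thus agrees with a convex function. So $\mathbb L\cap C$ is always the intersection of $C$ with a convex set, and Step 2 is well defined.

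By (11), Step 5 removes every $x\in C$ with $\alpha(\hat x)^{\mathsf T}(x-\hat x)\ge0$. These points make up at least a fraction $2^{-n_1}$ of $\mathbb L\cap C$. Each of the $M^{n_1}$ classes is therefore selected at most $1+2^{n_1}\ln|X\cap\mathbb Z^{n_1}|$ times. □

Direct use of (7) also gives a bound on the complexity of problem (1).

**Corollary 3.1** *Fix $n_1$, $n_2$ and $m$. Rational instances satisfying (A1) and (A2) can be solved in time polynomial in their encoding length and in $\|W\|_{\max}$.*

*Proof.* The number $M^{n_1}$ of classes is polynomial in $\|W\|_{\max}$, and $\Lambda$ can be computed by linear programming. On a given class, the terms $\psi_\lambda(h_i-T_ix)$ are constants. Each is the value of a mixed-integer program (6) with a fixed number of variables.

Once these constants are known, (7) expresses the minimization of $f$ over the class as a mixed-integer program with $n_1$ integer and $|N|$ continuous variables. Programs with a fixed number of integer variables are solvable in polynomial time [15]. □

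## 4 Lower bounds on the partition size

### 4.1 Doubly exponential partitions are necessary

For two-stage linear programs, the bound of [21] is at most singly exponential in the second-stage dimension. Integer recourse forces a second exponential. Congruences and binary encodings of large moduli also underlie the conditional running-time lower bound of [13]. The bound below is unconditional.

**Theorem 4.1** *Let $k\ge2$, and let $J$ be the number of primes in $(2^{k-1},2^k)$. There is an instance satisfying (A1) and (A2) in which every sufficient partition has at least $2^{J-1}-1$ clusters. It has $n_1=1$, a deterministic technology matrix, integer right-hand sides and pure integer recourse. The matrix $W$ has $O(k)$ rows and columns, and $\|W\|_{\max}\le2$.*

By the prime number theorem, $J$ is of order $2^k/k$. Combined with Theorem 2.2, this shows that the worst-case size is $2^{2^{\Theta(n)}}$ over instances with $n_1=1$, $\|W\|_{\max}\le 2$ and $n_2+m\le n$.

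*Proof.* We make periodic costs cancel a parabola at $2^J$ points. A sufficient partition must then reproduce the parabola at all of them.

*The objective.* Let $r_1,\dots,r_J$ be the primes, let $P$ be their product, and let $X:=[0,P-1]$. For integer $x$, let $\chi_j(x)$ be the indicator of $x\equiv P/r_j\pmod{r_j}$. Let $\bar\chi_j(x)$ be the indicator that $x$ is congruent to neither $0$ nor $P/r_j$ modulo $r_j$. Put

$$R(x):=\sum_j\chi_j(x)\frac P{r_j},\qquad G(x):=\frac{P^2\sum_j\bar\chi_j(x)-R(x)^2}{2P}.$$

Since $\sum_j1/r_j<1$, we have $0\le R(x)<P$.

Let $Z$ be the set of integers in $X$ at which all $\bar\chi_j$ vanish. By the Chinese remainder theorem, $|Z|=2^J$ and $R(x)=x$ on $Z$. Therefore $x^2/(2P)+G(x)$ is zero on $Z$ and positive at the other integers of $X$.

The function $G$ is a sum of periodic functions with periods $\mu=r_jr_l<2^{2k}$. For each such $\mu$, consider the sawtooth functions

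$$S_{\mu,o}(x):=(-x-o)\bmod\mu,\qquad o=0,\dots,\mu-1 .$$

With $o$ taken modulo $\mu$, the function $S_{\mu,o+1}-S_{\mu,o}+1$ is $\mu$ times the indicator of $x\equiv-o\pmod\mu$. Also, $\sum_oS_{\mu,o}$ is constant. Every $\mu$-periodic function is thus a positive combination of the $S_{\mu,o}$, up to an additive constant. Consequently, there are $\Gamma>0$ and a distribution of pairs $(\mu,o)$ such that

$$\Gamma\,\mathbb E[S_{\mu,o}(x)]=G(x)+\text{const}.$$

*The recourse problem.* A scenario consists of such a pair $(\mu,o)$ and an independent integer $a$, uniform on $\{0,\dots,P-1\}$. Let $\beta\in\{0,1\}^{4k}$ list the binary digits $\beta_0,\dots,\beta_{2k-1}$ of $\mu$, followed by those of $o$. The second stage has three separate blocks, all in nonnegative integer variables.

1. The first block minimizes $v$ subject to $v\ge x-a$. At integers $x\in X$, its expected value is $F(x):=x(x+1)/(2P)$.

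2. The second block minimizes $\Gamma t$ subject to $w_0-t=x+o$ and, for $j=0,\dots,2k-1$,
$$u_j\le z,\qquad u_j\le P\beta_j,\qquad z-u_j\le P(1-\beta_j),\qquad w_j=u_j+2w_{j+1},$$
where $w_{2k}:=0$. These constraints force $z\le P$, $u_j=\beta_jz$ and $w_0=\mu z$. The value at integers $x\in X$ is therefore $\Gamma S_{\mu,o}(x)$. We write each equation as two inequalities, and give every inequality its own integer violation variable of cost $\Gamma2^{2k}$. This leaves the stated value unchanged.

3. The third block minimizes $\Omega\sum_j(e_j+e_j')$ subject to $e_j\ge\beta_j$ and $e'_j\ge1-\beta_j$ for all $4k$ digits. For $\beta\in[0,1]^{4k}$, its value is $4k\Omega$ plus $\Omega$ times the number of fractional coordinates of $\beta$. The constant $\Omega$ is chosen below.

All costs are nonnegative and every row has a unit column, so (A2) holds. The right-hand side is an affine function of $(a,\beta)$. With $c:=-1/(2P)$, we get $f(x)=x^2/(2P)+G(x)+\text{const}$. The set of optimal solutions is thus $Z$.

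*Counting clusters.* Take a sufficient partition of size $L$. On $Z$ we have $f^*\le f^{\mathtt{av}}\le f=f^*$, so $f^{\mathtt{av}}=f$ there. Let $\omega$ be the total weight of the clusters that contain two different vectors $\beta$. We compare $f^{\mathtt{av}}$ and $f$ block by block.

The first block contributes

$$F^{\mathtt{av}}(x):=\sum_{j=1}^L\pi_j\max\{x-\lfloor a_j^{\mathtt{av}}\rfloor,0\}$$

to $f^{\mathtt{av}}$. This function has at most $L+1$ affine pieces.

For $x\in X$ and $\beta\in[0,1]^{4k}$, the value of the second block lies in an interval $[0,K]$, where $K$ does not depend on $\Omega$. Clusters with a single $\beta$ reproduce this block exactly. Its contributions to $f$ and $f^{\mathtt{av}}$ thus differ by at most $K\omega$.

The contribution of the third block to $f^{\mathtt{av}}$ exceeds its contribution to $f$ by a constant $\eta\ge\Omega\omega$.

It follows that $|F^{\mathtt{av}}+\eta-F|\le K\omega$ on $Z$. Since $F^{\mathtt{av}}\ge0$ and $F\le P$, this gives $\eta\le P+K$, and hence $\omega\le(P+K)/\Omega$. Choose $\Omega>4PK(P+K)$. Then

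$$|F^{\mathtt{av}}(x)+\eta-F(x)|<\frac1{4P}\qquad\text{for all }x\in Z. \tag{12}$$

For integers $x<x'<x''$, the chord of $F$ from $x$ to $x''$ exceeds $F(x')$ by $(x'-x)(x''-x')/(2P)\ge1/(2P)$. By (12), no affine piece of $F^{\mathtt{av}}$ can contain three points of $Z$. Hence $2^J\le2(L+1)$. □

### 4.2 The role of splitting and integrality

**Proposition 4.1** *Let $\varphi(b)=\min\{y\in\mathbb Z_+\mid y\ge b\}$ and $n_1=1$. In each of the following settings, and for every value of $|N|$, there is an instance in which every sufficient partition has at least $|N|$ clusters:*

*(i) scenarios may not be split;*

*(ii) the first-stage variable is continuous;*

*(iii) the technology matrix need not be integer.*

*Proof.* Let $N=\{1,\dots,k\}$.

For (i), take $X=\{0\}$, $h_i=i$, and probabilities that are linearly independent over $\mathbb Q$. Every cluster with two or more scenarios has a noninteger average. Rounding up this average gives $f^{\mathtt{av}}(0)>f(0)$. All clusters of a sufficient partition are therefore singletons.

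For (ii) and (iii), take $h_i=i/k$ and $p_i=1/k$. In (ii), let $x\in[0,1]$ and $c=T=1$. In (iii), let $x\in\{0,\dots,k\}$ and $c=T=1/k$. In both cases $f(x)=Tx+\mathbb P(h>Tx)$. The minimum value is $1$, and it is attained at each of $Tx=0,1/k,\dots,1$.

A sufficient partition has $f^{\mathtt{av}}=f$ at these points. The cluster averages exceeding $i/k$ must then have total weight $1-i/k$, for every $i=0,\dots,k$. So each of the $k$ intervals $((i-1)/k,\,i/k]$ contains a cluster average. □

## 5 Conclusions

Exact scenario aggregation does not require a convex second stage. Under (A1) and (A2), a program with mixed-integer recourse has an exact relaxation of the same form, built from cluster averages. After a bounded amount of splitting, the number of clusters depends only on the recourse matrix and the first-stage dimension. The clusters are determined by residues of the data and by solutions of linear relaxations at finitely many points.

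The result is structural. The modulus (4) is too large for direct computation, and Theorem 4.1 rules out a singly exponential bound in general. Two questions remain: (a) whether a method can detect and use the smaller moduli that a particular instance needs, and (b) whether singly exponential partitions suffice when a fixed optimality tolerance is allowed.
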